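# Jointly Convex Quadratic Followers with Rational Data Can Be Replaced Exactly by Linear Followers of Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider bilevel programs whose follower solves a convex quadratic program, with the leader's variables entering affinely into the linear cost and the right-hand side. For rational data, we prove that such a follower can be replaced exactly by a linear program with fixed matrix and cost, and with the same leader variables, if and only if its solution map is inner semicontinuous on its domain. The linear program is then computed in polynomial time. Every jointly convex quadratic follower satisfies this condition. For a strongly convex follower with $m$ bound-constrained variables, real data and condition number $\kappa$, a second construction needs only $O(m^2\log(2m\kappa))$ variables and inequalities. If the upper-level constraints are affine, the new problem has the same local solutions and satisfies both Abadie qualifications of Kohli everywhere. This gives Karush–Kuhn–Tucker conditions in terms of bounded upper convexifactors, with no qualification left to assume.

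**Keywords** Bilevel programming problem · Value function · Parametric quadratic programming · Convexifactor · Constraint qualifications · Optimality conditions

**Mathematics Subject Classification** 90C26 · 90C46 · 90C20 · 90C31

## 1 Introduction

In a bilevel programming problem, a leader chooses $x$ and a follower answers with a solution $y$ of an optimization problem that depends on $x$; see Dempe [1]. A standard route to optimality conditions, due to Outrata [2], expresses the follower's optimality by one inequality involving the lower-level value function. The classical constraint qualifications fail for this inequality.

Much work has gone into finding substitutes. Ye and Zhu [3] introduced partial calmness, which Dempe, Dutta and Mordukhovich [4] used to derive Karush–Kuhn–Tucker (KKT) conditions. Ye [5, 6] studied qualifications of Abadie type. Kohli [7] formulated two of them, in terms of convexifactors, for followers that are jointly convex in $(x,y)$. Such hypotheses are automatic for fully linear lower-level problems with affine upper-level constraints. Beyond that class they are restrictive, as Henrion and Surowiec [8] and Mehlitz, Minchenko and Zemkoho [9] showed for partial calmness. They already fail for a follower who minimizes $(y-x)^2$. Using the follower's KKT system instead can create false local solutions [10].

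These qualifications depend on how the follower is described, whereas the bilevel problem depends only on the follower's solution map $\psi$. Our aim is to show that, for quadratic followers, the description can be repaired at polynomial cost. By a *linear lift* we mean a linear program, with $x$ in its right-hand side only, whose solution set projects onto $\psi(x)$ for every $x$. For convex quadratic followers whose linear cost and right-hand side are affine in $x$, we prove the following.

1. For rational data, a linear lift exists if and only if $\psi$ is inner semicontinuous on its domain, and one can then be computed in polynomial time (Theorem 4.2). This covers all jointly convex followers. It requires no Slater point, no uniqueness of solutions or multipliers, and no bound on $x$.
2. For real data, a strongly convex follower with $m$ bound-constrained variables and condition number $\kappa$ has a linear lift with $O(m^2\log(2m\kappa))$ variables and inequalities (Theorem 4.1).
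3. With affine upper-level constraints, a lift preserves local solutions and makes both qualifications of [7] hold at every feasible point (Theorem 5.1). For rational data, inner semicontinuity can be dropped at the price of $m$ additional leader variables (Corollary 5.1).
4. Some followers with $4m$ inequalities need more than $m(m-1)/2$ inequalities in every linear lift (Example 5.3).

Hempel, Goulart and Lygeros [11] proved that every continuous piecewise affine map is a linear image of the solution of a parametric linear program. Their program is built from the affine pieces, of which a quadratic follower may have exponentially many. Ben-Tal and Nemirovski [12] gave small linear programs for conic quadratic problems, but these are approximations. Recently, in response to questions such as those of Hertrich and Loho [13], exact ReLU networks of polynomial size were obtained in [14] for efficiently computable support functions of integral polytopes. Our Proposition 4.1 is a statement of that kind, and we claim no novelty for its case of integer slopes. Quadratic followers lie outside that case, since rational ReLU networks for them can require exponential encoding length (Example 5.4).

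We borrow several ideas. Proposition 4.1 uses the decomposition of Frank and Tardos [15], together with digit extraction followed by a median, as used for approximation by Fearnley, Goldberg, Hollender and Savani [16]. Theorem 4.1 rests on a branch-free form of the variable fixing of Tardos [17], which Granot and Skorin-Kapov [18] extended to quadratic programs. The aggregation of lexicographic objectives, uniformly in the right-hand side, appears in Sugishita and Carvalho [19].

Section 2 collects the tools. Section 3 describes the problem and its solution map. The lifts are constructed in Sect. 4. Section 5 contains the optimality conditions and the examples.

## 2 Tools of Analysis

We write $|\cdot|$ for the Euclidean norm and $t_+:=\max\{t,0\}$, applied to vectors coordinatewise.

**Definition 2.1** (Jeyakumar and Luc [20]) A closed set $\partial^*F(w)$ is an *upper convexifactor* of a real function $F$ at $w$ iff, for every direction $d$,
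$$\liminf_{t\downarrow0}\frac{F(w+td)-F(w)}{t}\le\sup_{\eta\in\partial^*F(w)}\langle\eta,d\rangle .$$

**Definition 2.2** A set-valued map $\psi$ with domain $D$ is *inner semicontinuous on $D$* iff, whenever $x_j\to\bar x$ in $D$ and $\bar y\in\psi(\bar x)$, there are $y_j\in\psi(x_j)$ with $y_j\to\bar y$.

**Definition 2.3** A function is *piecewise affine of height $L$* iff it is continuous and agrees at each point with one of finitely many affine functions whose coefficients are fractions with numerator and denominator at most $2^L$ in modulus.

We use the following three results.

**Lemma 2.1** (Hoffman [21]) *For every real matrix $E$ there is a constant $C$ such that*
$$\operatorname{dist}(z,\{z':Ez'\le f\})\le C\,|(Ez-f)_+|$$
*for all $z$ and all $f$ for which the set is nonempty.*

**Lemma 2.2** (Ben-Tal and Nemirovski [12]) *For $0<\varepsilon\le1$ there is a cone $\mathcal C\subseteq\mathbb R^m\times\mathbb R$, the projection of a polyhedral cone with $O(m\log(2/\varepsilon))$ variables and inequalities, such that*
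$$\{(v,\tau):|v|\le\tau\}\subseteq\mathcal C\subseteq\{(v,\tau):|v|\le(1+\varepsilon)\tau\}.$$

**Lemma 2.3** (Lenstra, Lenstra and Lovász [22]) *Given $\alpha\in\mathbb Q^d$ and a rational $0<\varepsilon<1$, one can find in polynomial time an integer $q$ and $v\in\mathbb Z^d$ with $1\le q\le2^{d^2}\varepsilon^{-d}$ and $|q\alpha-v|_\infty\le\varepsilon$.*

We also use that a feasible quadratic program which is bounded below attains its minimum [23], and that rational convex quadratic programs can be solved exactly in polynomial time [24]. Size estimates from Cramer's rule are as in [25, Chap. 10].

## 3 Bilevel Programming Problem

We study the problem
$$\text{(BLPP)}\qquad\min_{x,y}F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\quad y\in\psi(x),$$
where $x\in\mathbb R^n$, $y\in\mathbb R^m$, $F$ is real valued, and $\psi(x)$ is the solution set of
$$\min_y\ \tfrac12\langle y,Qy\rangle+\langle c+Sx,y\rangle\quad\text{s.t.}\quad s(x,y):=b-Ax-By\ge0.\tag{1}$$
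The matrix $Q$ is symmetric and positive semidefinite. We assume that $D:=\operatorname{dom}\psi$ is nonempty. For rational data, "polynomial" refers to the encoding length of $(Q,S,c,A,B,b)$.

The follower is *jointly convex* iff its objective becomes convex in $(x,y)$ after a quadratic function of $x$ alone is added. This means that $\operatorname{range}S\subseteq\operatorname{range}Q$. It holds, for instance, if $Q$ is positive definite or $S=0$.

Consider a follower with a differentiable, jointly convex objective $f$ and value function $V$. The value function reformulation replaces $y\in\psi(x)$ by the lower-level constraints and the inequality $f(x,y)\le V(x)$. For affine constraints we take gradients as convexifactors. The linearized cone of [7] at a feasible point $(\bar x,\bar y)$ then consists of the directions $d$ along which no active affine constraint increases and which satisfy
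$$\langle\nabla f(\bar x,\bar y),d\rangle\le\langle p,d_x\rangle\quad\text{for all }p\in\partial V(\bar x).$$
The two Abadie qualifications of [7] require this cone to lie in the contingent cone, respectively the adjacent cone, of the feasible set. Both tangent cones contain every direction along which a short segment stays feasible.

**Definition 3.1** A *linear lift* of $\psi$ is a linear program
$$\min_{\zeta=(y,z)}\ \langle e,\zeta\rangle\quad\text{s.t.}\quad\hat Ax+\hat B\zeta\le\hat b,\tag{2}$$
with constant $e,\hat A,\hat B,\hat b$, whose solution set projects onto $\psi(x)$ under $(y,z)\mapsto y$ for every $x\in\mathbb R^n$.

*Remark 3.1* A lift reproduces the whole set $\psi(x)$. It therefore preserves both the optimistic and the pessimistic objective of the leader. By duality, the value function $\hat V$ of (2) is a maximum of finitely many affine functions on $D$ and is $+\infty$ elsewhere. The solution set of (2) is defined by its constraints and $\langle e,\zeta\rangle\le\hat V(x)$. By Lemma 2.1 it is inner semicontinuous on $D$, and hence so is $\psi$.

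To describe $\psi$, let
$$\mathcal K:=\{(x,y,\lambda):s(x,y)\ge0,\ \lambda\ge0,\ Qy+c+Sx+B^T\lambda=0\}.$$
By the KKT conditions, weak duality and [23], $D$ is the projection of $\mathcal K$. In particular, $D$ is a convex polyhedron. For an index set $I$, let $\mathcal K_I$ be the subset of $\mathcal K$ on which $s_i=0$ for $i\in I$ and $\lambda_i=0$ for $i\notin I$. The graph of $\psi$ is the union of the projections of the sets $\mathcal K_I$.

If $(x,\hat y,\lambda)\in\mathcal K_I$, the objective value of a feasible $y$ exceeds that of $\hat y$ by
$$\tfrac12\langle y-\hat y,Q(y-\hat y)\rangle+\langle\lambda,s(x,y)\rangle .$$
Thus $y$ is optimal exactly when $Qy=Q\hat y$ and $s_i(x,y)=0$ for all $i$ with $\lambda_i>0$; compare [26]. For $x\in D$ put
$$\chi(x):=Q\hat y,\qquad\sigma_i(x):=\sup\{s_i(x,y):y\in\psi(x)\}.$$
It follows that
$$\psi(x)=\{y:Qy=\chi(x),\ 0\le s_i(x,y)\le\sigma_i(x)\text{ for all }i\}.\tag{3}$$

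**Lemma 3.1** *Let the data be rational.*

(i) *The map $\chi$ is piecewise affine on $D$, of polynomial height.*

(ii) *If the follower is jointly convex, or if $\psi$ is single valued on $D$, then $\psi$ is inner semicontinuous on $D$.*

(iii) *If $\psi$ is inner semicontinuous on $D$, then each $\sigma_i$ is either identically $+\infty$ or piecewise affine on $D$, of polynomial height.*

*Proof* For a rational affine function $\ell(x,y)$, put $\bar\ell(x):=\sup_{y\in\psi(x)}\ell(x,y)$. Let $D_I$ be the projection of $\mathcal K_I$ onto the $x$-space, and let $\ell_I(x)$ be the supremum of $\ell$ over the fibre of $\mathcal K_I$ above $x\in D_I$. This is a linear program whose dual feasible set does not depend on $x$. So $\ell_I$ is either identically $+\infty$ on $D_I$ or the minimum of finitely many affine functions. These come from basic dual solutions and have polynomial size. Since the sets $D_I$ are closed and
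$$\bar\ell(x)=\max\{\ell_I(x):x\in D_I\},$$
the function $\bar\ell$ is upper semicontinuous on $D$.

(i) Take $\ell=\pm(Qy)_j$. Both $\chi_j$ and $-\chi_j$ are upper semicontinuous, and the pieces are as just described.

(ii) If $\psi$ is single valued, take $\ell=\pm y_j$. If the follower is jointly convex, then $Q(y-\hat y)=0$ implies $\langle Sx,y-\hat y\rangle=0$. Hence $\langle c,y\rangle$ has a constant value $v(x)$ on $\psi(x)$, and $v$ is continuous by the argument for (i). Moreover,
$$\psi(x)=\{y:s(x,y)\ge0,\ Qy=\chi(x),\ \langle c,y\rangle=v(x)\}.$$
Lemma 2.1 gives the assertion.

(iii) Take $\ell=s_i$. Inner semicontinuity makes $\bar\ell$ lower semicontinuous as well. The set $\{\bar\ell=+\infty\}$ is a union of sets $D_I$, so it is closed. On its complement, $\bar\ell$ is bounded on bounded sets. Lower semicontinuity therefore shows that $\{\bar\ell=+\infty\}$ is also open in $D$. As $D$ is connected, this set is empty or equal to $D$. □

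## 4 Linear Lifts of the Lower-Level Problem

We first construct a sequence of linear programs and then merge it into one.

**Definition 4.1** A *chain* is a finite sequence of linear programs, called stages. Stage $t$ has its own variables and minimizes one of them, $\tau_t$. Its constraints are $\tau_t\ge0$ and linear inequalities, with constant coefficients, in $x$, its own variables and the variables of earlier stages. A *run* at $x$ solves the stages in order, choosing any optimal solution of each. The chain *computes* a map $h$ on a set if, for $x$ in that set, no run meets an infeasible stage and a prescribed affine function of $x$ and the variables, the *output*, equals $h(x)$ in every run.

The stage $\min\{\tau:\tau\ge0,\ \tau\ge\ell\}$ yields $\ell_+$. So maxima, minima and absolute values each cost a bounded number of variables and inequalities.

**Lemma 4.1** *Let a chain with $T$ stages compute $h$ on a set $X_0$. Consider the single linear program that minimizes $\sum_tK^{T-t}\tau_t$ subject to the constraints of all stages. There is $K>0$ such that, for every $x\in X_0$, this program is solvable and all its solutions have output $h(x)$. For a rational chain, such a $K$ can be computed in polynomial time.*

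*Proof* Fix $x\in X_0$. The joint system is feasible and all $\tau_t$ are nonnegative on it. Hence $(\tau_1,\dots,\tau_T)$ has a lexicographic minimizer $z^*$.

Every lexicographic minimizer is a run. Otherwise, take the first stage that it does not solve optimally, solve that stage optimally, and complete the run. This gives a lexicographically smaller feasible point.

There is a finite set $\mathcal T$, depending only on the constraint matrix, such that every cone of feasible directions of the joint system is generated by a subset of $\mathcal T$. Choose $K$ so large that, for each $d\in\mathcal T$, the number $\sum_tK^{T-t}d_{\tau_t}$ has the sign of the first nonzero $d_{\tau_t}$. In the rational case, $\mathcal T$ can be taken to consist of integer vectors whose entries are bounded by a computable number $\Delta$ of polynomial length. Then $K=\Delta+1$ suffices.

The generators of the cone at $z^*$ are lexicographically nonnegative. So the weighted objective does not decrease along any of them, and it is constant only along those that change no $\tau_t$. Its minimizers are therefore exactly the lexicographic minimizers. □

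We begin with bound constraints, for which the data may be arbitrary real numbers.

**Theorem 4.1** *Let $Q$ be positive definite with spectral condition number $\kappa$. Let the constraints of (1) be $l(x)\le y\le u(x)$, where each bound is affine in $x$ or absent. Then, for arbitrary real data, $\psi$ has a linear lift with $O(m^2\log(2m\kappa))$ variables and inequalities.*

*Proof* Scale the objective so that the eigenvalues of $Q$ lie in $[1,\kappa]$. Put
$$\Gamma:=2\kappa^2\sqrt m,\qquad\varepsilon:=(48\kappa m\Gamma^2)^{-1},$$
and take $\mathcal C$ from Lemma 2.2. Fix $x\in D$. Write $y^*$ for the solution and $g(y):=Qy+c+Sx$ for the gradient.

Let $P(x)$ be the set of triples $(y,\alpha,\beta)$ with
$$l\le y\le u,\qquad\alpha,\beta\ge0,\qquad g(y)=\alpha-\beta,$$
where the multiplier of an absent bound is zero. Each bound that is present gives a pair, $(y_i-l_i,\alpha_i)$ or $(u_i-y_i,\beta_i)$. Let $\xi$ be the vector of all entries of these pairs. Let $\xi^\circ(y)$ be the same vector formed with $g(y)_+$ and $(-g(y))_+$ in place of $\alpha$ and $\beta$. Then $\xi^*:=\xi^\circ(y^*)$ comes from a point of $P(x)$, and each of its pairs contains a zero. In particular, $\xi^*$ has at most $2m$ positive entries.

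Start with $a^0=0$ and perform the following round for $t=0,\dots,2m$.

(a) Minimize $\rho\ge0$ subject to $(y,\alpha,\beta)\in P(x)$ and $\xi_j\le a_j^t+\rho$ for all $j$. Call the minimum $\rho_t$.

(b) Let $g^c$ be $g(y)$ with each coordinate clipped to $[-\Gamma\rho_t,\Gamma\rho_t]$. Minimize $\tau\ge0$ subject to
$$l\le y'\le u,\qquad\bigl(Q^{1/2}(y'-y)+Q^{-1/2}g^c,\ \tau\bigr)\in\mathcal C .$$

(c) Put $a_j^{t+1}:=2\bigl(\xi_j^\circ(y')-\rho_t/4\bigr)_+$.

This is a chain of the stated size, and all its stages are feasible. We show that the vector $y$ of the last round is $y^*$.

*Claim.* If every pair of the point found in (a) has an entry at most $\rho_t$, then
$$|y-y^*|\le2\kappa\sqrt m\,\rho_t,\qquad|\xi^\circ(y')-\xi^*|_\infty\le\rho_t/4.\tag{4}$$

Let $\hat y$ be the projection of $y-g(y)$ onto the box, and put $r:=y-\hat y$ and $\delta:=y^*-y$. If $g_i(y)>0$, then
$$0\le r_i=\min\{y_i-l_i,g_i(y)\}\le\min\{y_i-l_i,\alpha_i\}\le\rho_t .$$
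The other sign is symmetric, so $|r|\le\sqrt m\rho_t$. Adding the inequalities
$$\langle g(y)-r,y^*-\hat y\rangle\ge0,\qquad\langle g(y^*),\hat y-y^*\rangle\ge0$$
gives $\langle Q\delta+r,\delta+r\rangle\le0$. Hence $|\delta|\le(\kappa+1)|r|$. This proves the first estimate in (4), and also $|Q\delta|\le\Gamma\rho_t$.

Next, $y^*$ minimizes $\frac12\langle y'-y,Q(y'-y)\rangle+\langle g^c,y'-y\rangle$ over the box. Indeed, the gradient $Q\delta+g^c$ agrees with $g(y^*)$ in the unclipped coordinates. If $g_i(y)>\Gamma\rho_t$, then $g_i(y^*)>0$, so $y_i^*=l_i$, while $(Q\delta+g^c)_i\ge0$. The opposite case is again symmetric.

Consequently, $v:=Q^{1/2}\delta+Q^{-1/2}g^c$ has the least norm among the vectors $Q^{1/2}(y'-y)+Q^{-1/2}g^c$ with $y'$ in the box. Taking $y'=y$ shows that $|v|\le\sqrt m\,\Gamma\rho_t$. The vector $v'$ found in (b) satisfies $|v'|\le(1+\varepsilon)|v|$. Thus
$$|v'-v|^2\le|v'|^2-|v|^2\le3\varepsilon m\Gamma^2\rho_t^2=\frac{\rho_t^2}{16\kappa}.$$
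Both $|y'-y^*|$ and $|g(y')-g(y^*)|$ are at most $\sqrt\kappa\,|v'-v|$. The claim follows.

We now prove by induction that $a^t_j=0$ whenever $\xi_j^*=0$. This holds for $t=0$. If it holds for $t$, the hypothesis of the claim is satisfied, and (4) and (c) give it for $t+1$. So (4) holds in every round.

If $\xi_j^*\ge\rho_t$, then (4) gives $a_j^{t+1}\ge2\xi_j^*-\rho_t\ge\xi_j^*$. Using $\xi^*$ as a competitor in (a), we obtain
$$\rho_0\le\max\bigl(\{0\}\cup\{\xi_j^*\}_j\bigr),\qquad\rho_{t+1}\le\max\bigl(\{0\}\cup\{\xi_j^*:\xi_j^*<\rho_t\}\bigr).$$
Let $\nu_0>\nu_1>\cdots$ be the distinct positive entries of $\xi^*$, and continue this sequence by zeros. By induction, $\rho_t\le\nu_t$. Hence $\rho_{2m}=0$, and $y=y^*$ in the last round by (4).

For $x\notin D$ the first stage is infeasible. Lemma 4.1 now gives the lift. □

This chain computes the multipliers along with the solution. For general constraints that is impossible, because the multipliers may jump as $x$ varies. The next result avoids them by using the rationality of the data.

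**Proposition 4.1** *There is a polynomial $\Lambda$ with the following property. Let $h:\mathbb R^n\to\mathbb R$ be piecewise affine of height $L$. Suppose a Boolean circuit is given that returns $h(x)$ exactly at each rational $x$ of encoding length at most $\Lambda(n,L)$. Then a rational chain that computes $h$ on all of $\mathbb R^n$ can be constructed in time polynomial in $n$, $L$ and the size of the circuit.*

*Proof* Put $d:=n+1$ and
$$R:=2^{2dL+d+1},\qquad N:=2^{d^2}(4R)^d,\qquad M:=RN+1,$$
$$P:=\log_2(8RN),\qquad H:=2^P(2N)^d,\qquad W:=(d+1)!\,H^d.$$
All these integers have polynomial length, and $P$ itself is polynomially bounded.

*Step 1: Cones of linearity.* For $t>0$ let $\tilde h(x,t):=t\,h(x/t)$. This is a continuous selection of finitely many linear functions on a convex set, so it is Lipschitz. It extends continuously to the half-space $t\ge0$, where it is still such a selection.

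Let $\mathcal A:=\{a\in\mathbb Z^d:|a|_1\le R\}$. Clearing denominators shows that the difference of any two of the linear pieces is a multiple of an element of $\mathcal A$. For $w$ in the half-space, define the cone
$$C(w):=\{w':\langle a,w'\rangle\ge0\text{ for all }a\in\mathcal A\text{ with }\langle a,w\rangle\ge0\}.$$
It contains $w$, and it lies in the half-space because the last unit vector $e_d$ belongs to $\mathcal A$.

The function $\tilde h$ is linear on $C(w)$. To see this, let $w'\in C(w)$. Every $a\in\mathcal A$ has constant sign on the segment $[w,w')$. So two pieces agree either everywhere or nowhere on this segment. By continuity, a piece that represents $\tilde h$ at $w$ represents it on the whole segment and at $w'$.

The given circuit evaluates $\tilde h$ at integer points $w$ with $w_d>0$. If $w_d=0$, put $w':=(R+1)w+e_d$. Then $w\in C(w')$, so $\tilde h(w)=\tilde h(w'+w)-\tilde h(w')$ can be evaluated too.

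*Step 2: An exact finite expansion.* Fix $x\in\mathbb R^n$ and put $w_1:=(x,1)$. As long as $w_j\ne0$, let $r_j:=|w_j|_\infty$ and take a rational vector $\alpha_j$ with
$$|\alpha_j-w_j/r_j|_\infty\le\frac1{4RN}.\tag{5}$$
Apply Lemma 2.3 to $\alpha_j$ with $\varepsilon=1/(4R)$. It gives $q_j\le N$ and $v_j\in\mathbb Z^d$. Put
$$w_{j+1}:=q_jw_j-r_jv_j .$$
Then $|w_{j+1}|_\infty\le r_j/(2R)$ and $|v_j|_\infty\le N$.

If a coordinate of $w_j$ is $0$ or $\pm r_j$, the same coordinate of $w_{j+1}/r_j$ is an integer of modulus less than one, and hence zero. So the support shrinks at each level, and $w_{J+1}=0$ for some $J\le d$. Therefore
$$w_1=\sum_{j=1}^J\frac{r_j}{q_1\cdots q_j}\,v_j.\tag{6}$$

For $a\in\mathcal A$ we have
$$q_j\langle a,w_j\rangle=r_j\langle a,v_j\rangle+\langle a,w_{j+1}\rangle,\qquad|\langle a,w_{j+1}\rangle|\le r_j/2 .$$
Thus $\langle a,w_1\rangle$ has the sign of the first nonzero number among $\langle a,v_1\rangle,\dots,\langle a,v_J\rangle$, and it vanishes if they all do.

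Define $\bar v_0:=0$ and $\bar v_j:=M\bar v_{j-1}+v_j$. Since $M>RN$, the sign of $\langle a,\bar v_j\rangle$ is determined in the same way by $v_1,\dots,v_j$. Hence every $\bar v_j$ lies in $C(w_1)$. Step 1 and (6) give
$$h(x)=\sum_{j=1}^Jr_j\gamma_j,\qquad\gamma_j:=\frac{\tilde h(\bar v_j)-M\tilde h(\bar v_{j-1})}{q_1\cdots q_j}.\tag{7}$$
The rational number $\gamma_j$ depends only on $\alpha_1,\dots,\alpha_j$. All points at which $h$ has to be evaluated have polynomial length. This determines $\Lambda$.

*Step 3: Digits.* Fix a rational tolerance $0<\theta\le2^{-P}$. Let $\ell_1$ be a coordinate of $w_j$ and write $r=r_j$. For $p=1,\dots,P$, put $\beta_p:=1$ if $\ell_p>\theta r$ and $\beta_p:=0$ otherwise, and let
$$\ell_{p+1}:=2\ell_p+r-2\beta_pr .$$
Induction gives $-r\le\ell_{p+1}\le(1+2^p\theta)r$. It follows that
$$\Bigl|\frac{\ell_1}r-\sum_{p=1}^P(2\beta_p-1)2^{-p}\Bigr|=\frac{|\ell_{P+1}|}{2^Pr}\le2^{1-P}=\frac1{4RN}.$$
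We use these sums as the coordinates of $\alpha_j$, so that (5) holds. Each $\theta$ now defines a procedure that evaluates (7). Call $\theta$ *clean at $x$* if no test of this procedure satisfies $\theta r<\ell_p<2\theta r$.

*Step 4: A chain that is correct when $\theta$ is clean.* The chain has $d$ levels. At level $j$ it computes $r=r_j$ and stores each bit $\beta$ as the real number $\beta r$. For a clean tolerance, the tests are carried out by
$$\beta_pr=(\ell_p/\theta-r)_+-(\ell_p/\theta-2r)_+ .$$
A bit of an earlier level $i$ is transferred by $\min\{\beta r_i,r_j\}=\beta r_j$. The operations AND, OR and NOT become $\min$, $\max$ and $t\mapsto r-t$.

A polynomial-time computation can be converted in polynomial time into a Boolean circuit. So a chain of polynomial size produces the stored bits of $q_j$, of the positive and negative parts of $v_j$, and of integers $\gamma^+,\gamma^-,\gamma^0-1\in[0,2^Z)$ with
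$$\gamma_j=(\gamma^+-\gamma^-)/\gamma^0 .$$
Here $Z$ is polynomially bounded.

The quantities $rv_j$ and $r\gamma^\pm$ are linear in the stored bits. For $|t|\le r$ we have $\beta t=\max\{-\beta r,\min\{t,\beta r\}\}$. This yields $q_jw_j$, and hence $w_{j+1}$.

It remains to divide by $\gamma^0=1+\sum_{i<Z}2^i\beta_i'$, where the $\beta_i'$ are the bits of $\gamma^0-1$. We use the stage
$$\min\ \tau\quad\text{s.t.}\quad\tau\ge0,\quad t_i\le\tau,\quad t_i\le2^Z(\beta_i'r),\quad\tau+\sum_{i<Z}2^it_i\ge r\gamma^\pm .\tag{8}$$
For $0\le\tau\le2^Zr$, the largest possible value of the left side of the last constraint is $\gamma^0\tau$. So the minimum in (8) is $r\gamma^\pm/\gamma^0$, and we obtain $r_j\gamma_j$.

At a level with $r_j=0$, all these quantities vanish. The sum over the $d$ levels therefore equals $h(x)$ whenever $\theta$ is clean at $x$. Every stage, including (8), is feasible for arbitrary inputs. So the chain returns some number even when $\theta$ is not clean.

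*Step 5: Most tolerances are clean.* Whatever $\theta$ is, the coordinates of $w_j$ and the number $r_j$ have the form $\langle a,w_1\rangle$ with $a\in\mathbb Z^d$ and $|a|_\infty\le(2N)^{j-1}$. Hence every positive $r_j$ and every positive tested quantity $\ell_p$ belongs to the finite set
$$\mathcal E:=\{\langle a,w_1\rangle:a\in\mathbb Z^d,\ |a|_\infty\le H\}\cap(0,\infty).$$

This set is covered by at most $d$ intervals $(\rho_i/W,\rho_i]$. Indeed, let $\rho_1:=\max\mathcal E$, and let $\rho_{i+1}$ be the largest element of $\mathcal E$ not exceeding $\rho_i/W$. Suppose that $\rho_{d+1}$ exists. The corresponding $d+1$ integer vectors satisfy a nontrivial integer relation with coefficients of modulus at most $d!\,H^d$. The first $\rho_i$ with a nonzero coefficient then satisfies $\rho_i\le d\cdot d!\,H^d\rho_i/W<\rho_i$, which is absurd.

Now take
$$\theta_\nu:=2^{-P}(2W^2)^{-\nu},\qquad\nu=1,\dots,2d^2+1 .$$
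For each tolerance that is not clean, choose an offending test $(\ell,r)$ and record the two intervals that contain $\ell$ and $r$. Two ratios $\ell/r$ with the same record differ by a factor less than $W^2$. Offending ratios of different tolerances differ by a factor greater than $W^2$. So at most $d^2$ of the tolerances are not clean at $x$.

We run the chain of Step 4 for all $\theta_\nu$ and output the median, computed by a sorting network of minima and maxima. More than half of its arguments equal $h(x)$, so the median does as well. □

We can now prove the main result.

**Theorem 4.2** *Let the data of (1) be rational. Then $\psi$ has a linear lift if and only if it is inner semicontinuous on $D$. A deterministic polynomial-time algorithm computes a rational linear lift whenever this condition holds. In particular, it does so for every jointly convex follower and for every follower whose solutions are unique.*

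*Proof* Necessity was shown in Remark 3.1. The last assertion follows from Lemma 3.1(ii).

Let $\psi$ be inner semicontinuous on $D$. At a rational point of $D$, the values of $\chi$ and of the $\sigma_i$ are found in polynomial time by solving (1) and then linear programs. By Lemma 3.1(iii), one such evaluation tells us which $\sigma_i$ are identically $+\infty$. We discard these.

Let $\pi$ be the Euclidean projection onto $D$. The point $\pi(x)$ is the $x'$-part of every solution of
$$\min\ \tfrac12|x'|^2-\langle x,x'\rangle\quad\text{s.t.}\quad(x',y,\lambda)\in\mathcal K .$$
This problem has the form (1), and its map $\chi$ is $(\pi,0,0)$. By Lemma 3.1(i), $\pi$ is piecewise affine of polynomial height. It too can be evaluated in polynomial time.

Hence Proposition 4.1 applies to the coordinates of $\chi\circ\pi$ and to the remaining functions $\sigma_i\circ\pi$. Concatenate the resulting chains and apply Lemma 4.1. We obtain a linear program that is solvable for every $x$ and all of whose solutions have the outputs $\chi(\pi(x))$ and $\sigma_i(\pi(x))$.

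Add variables $y,y',\lambda$ with zero cost. Impose $(x,y',\lambda)\in\mathcal K$ and the constraints in (3), with the outputs in place of $\chi(x)$ and $\sigma_i(x)$.

For $x\notin D$ the enlarged program is infeasible. For $x\in D$, every solution of the previous program extends to a feasible point of the enlarged one. So the optimal value is unchanged, and the optimal points are exactly these extensions. By (3), their $y$-parts form $\psi(x)$. □

## 5 Optimality Conditions

Let $G$ be affine and let (2) be a linear lift of $\psi$. Put $\omega=(x,\zeta)=(x,y,z)$. We write the constraints of (2) together with $G\le0$ as $E\omega\le f$. The value function reformulation of the lifted problem is
$$\text{(LBLPP)}\qquad\min_\omega F(x,y)\quad\text{s.t.}\quad E\omega\le f,\quad\langle e,\zeta\rangle\le\hat V(x).$$
The theory of linear followers [3, 5] now becomes available for quadratic ones. We include the short proof in the form needed for convexifactors.

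**Theorem 5.1** *Let $G$ be affine and let $\bar\omega=(\bar x,\bar y,\bar z)$ be feasible for (LBLPP).*

(a) *The point $\bar\omega$ is a local (global) solution of (LBLPP) if and only if $(\bar x,\bar y)$ is a local (global) solution of (BLPP).*

(b) *Both Abadie qualifications hold for (LBLPP) at $\bar\omega$.*

(c) *If $\bar\omega$ is a local solution and $F$ is locally Lipschitz, then (LBLPP) is partially calm at $\bar\omega$. That is, for some $\lambda\ge0$, the point $\bar\omega$ locally minimizes $F+\lambda(\langle e,\zeta\rangle-\hat V(x))$ subject to $E\omega\le f$.*

(d) *If $\bar\omega$ is a local solution and $F$ has a bounded upper convexifactor $\partial^*F(\bar x,\bar y)$, then for every $p\in\partial\hat V(\bar x)$ there are $\lambda\ge0$ and $\mu\ge0$ such that*
$$0\in\operatorname{conv}\partial^*F(\bar x,\bar y)\times\{0\}+\lambda(-p,e)+E^T\mu,\qquad\langle\mu,E\bar\omega-f\rangle=0.\tag{9}$$

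(e) *If $F$ is convex and (9) holds for every $p\in\partial\hat V(\bar x)$ with $\partial^*F=\partial F$, then $\bar\omega$ is a local solution.*

*Proof* (a) The feasible set of (LBLPP) projects onto that of (BLPP). Let feasible points $(x_j,y_j)$ of (BLPP) tend to $(\bar x,\bar y)$. The linear systems
$$\hat Ax_j+\hat B(y_j,z)\le\hat b,\qquad\langle e,(y_j,z)\rangle\le\hat V(x_j)$$
are solvable in $z$, and their violation at $\bar z$ tends to zero. Lemma 2.1 gives solutions $z_j\to\bar z$. So the projection is continuous, onto and open, which proves (a).

For the remaining parts, associate with $p\in\partial\hat V(\bar x)$ the polyhedron
$$X_p:=\{\omega:E\omega\le f,\ \langle e,\zeta\rangle\le\hat V(\bar x)+\langle p,x-\bar x\rangle\}.$$
It contains $\bar\omega$ and consists of feasible points. By Remark 3.1, there is a nonempty finite set $\mathcal P\subseteq\partial\hat V(\bar x)$ such that
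$$\hat V(x)=\hat V(\bar x)+\max_{p\in\mathcal P}\langle p,x-\bar x\rangle\quad\text{for }x\in D\text{ near }\bar x.\tag{10}$$

(b) Every direction of the linearized cone is a feasible direction of $X_p$ for $p\in\mathcal P$. It therefore belongs to both tangent cones.

(c) Let $\omega$ be near $\bar\omega$ with $E\omega\le f$, and let $p$ attain the maximum in (10). By Lemma 2.1,
$$\operatorname{dist}(\omega,X_p)\le C\bigl(\langle e,\zeta\rangle-\hat V(x)\bigr),$$
with one constant $C$ for all $p\in\mathcal P$. The projection of $\omega$ onto $X_p$ is feasible and is no farther from $\bar\omega$ than $\omega$ is. So we may take $\lambda$ equal to $C$ times a local Lipschitz constant of $F$.

(d) Let $\mathcal N$ be the cone generated by $(-p,e)$ and the active rows of $E$. The set $\operatorname{conv}\partial^*F(\bar x,\bar y)\times\{0\}+\mathcal N$ is closed and convex. Suppose that it does not contain $0$. Strict separation gives a direction $d$ in the negative polar of $\mathcal N$ with
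$$\sup_{\eta\in\partial^*F(\bar x,\bar y)}\langle(\eta,0),d\rangle<0 .$$
Then $d$ is a feasible direction of $X_p$ along which the lower Dini derivative of $F$ is negative. This contradicts local optimality.

(e) Condition (9) shows that $\bar\omega$ minimizes $F$ over $X_p$. By (10), the sets $X_p$ with $p\in\mathcal P$ cover the feasible set near $\bar\omega$. □

**Corollary 5.1** *Let $G$ be affine and let (1) be any convex quadratic follower with rational data. Then (BLPP) can be transformed in polynomial time into a problem with a follower of the form (2), affine upper-level constraints and $n+m$ leader variables, for which (a)–(e) hold.*

*Proof* Introduce a leader variable $w\in\mathbb R^m$ and add $\frac12|y-w|^2$ to the follower's objective. The new follower is strongly convex, so Theorem 4.2 applies to it. By the first-order optimality condition, $y\in\psi(x)$ if and only if $y$ is the new follower's answer to $(x,w)=(x,y)$. After the upper-level constraint $w=y$ is added, the old and the new feasible sets are linearly isomorphic. Now apply Theorem 5.1. □

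*Remark 5.1* In contrast to [7, Theorem 5.1], condition (9) needs no assumed qualification, no lower-level regularity, no semiregularity of the convexifactor and no closure operation. It is expressed in the data of the lift. Its constraint terms are added, as the separation argument requires, whereas they are subtracted in [7]. Our proof does not use that theorem.

The first example shows that the change of description is needed.

*Example 5.1* Let the follower minimize $\frac12(y-x)^2$ over $y\ge0$, and let $F(x,y):=(x-2)^2+2y$. The solution is $(1,1)$. There the follower's constraint is inactive, and the gradients of its objective and of its value function vanish. The linearized cone is $\mathbb R^2$, while the contingent cone is a line. Since $\nabla F(1,1)=(-2,2)$, no multipliers exist.

A linear lift is $\min\{y:y\ge x,\ y\ge0\}$. For it, (9) holds with $p=1$, $\lambda=0$ and multiplier $2$ on the constraint $x-y\le0$.

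Convexity in $y$ alone does not suffice in Theorem 4.2.

*Example 5.2* Let the follower minimize $xy$ over $0\le y\le1$. Then $\psi(0)=[0,1]$ and $\psi(x)=\{0\}$ for $x>0$. So $\psi$ is not inner semicontinuous, and it has no linear lift.

Next we show that at least quadratic growth in size is unavoidable in general, even if the lift may have arbitrary real coefficients.

*Example 5.3* Let $x=(\xi,a,a')\in\mathbb R^{3m}$, and let the follower solve
$$\min_{(y,t)\in\mathbb R^{m+1}}\ \tfrac12|y-\xi|^2+\tfrac12t^2\quad\text{s.t.}\quad|y_i|\le a_i,\quad|y_i-t|\le a_i',\quad i=1,\dots,m .$$
We claim that every linear lift has more than $m(m-1)/2$ inequalities.

Call $\xi$ generic if its entries are linearly independent over $\mathbb Q$. For a nonempty index set $I$ and $r\ge0$, put $x_r:=(\xi,r\mathbf 1_I,r\mathbf 1_{I^c})$. The constraints at $x_r$ say that $y=t\mathbf 1_I$ and $|t|\le r$. So for generic $\xi$ and small $r$ the solution has
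$$t=r\operatorname{sign}\sum_{i\in I}\xi_i.\tag{11}$$

For each generic $\xi$, choose a solution $\zeta(\xi)$ of the lift at $(\xi,0,0)$. Suppose that $\zeta(\xi)$ and $\zeta(\xi')$ have the same active inequalities. By Remark 3.1, there are solutions $\zeta_r$ at $x_r$ that tend to $\zeta(\xi)$ as $r\downarrow0$. For small $r$, the point
$$\zeta(\xi')+\zeta_r-\zeta(\xi)$$
is feasible at $(\xi',r\mathbf 1_I,r\mathbf 1_{I^c})$ and has the same active inequalities as $\zeta_r$. By complementary slackness it is optimal. Its $t$-coordinate is that of $\zeta_r$. By (11), the subset sums of $\xi$ and $\xi'$ therefore have the same signs.

We now count the sign patterns. Once $\xi_1,\dots,\xi_j$ are chosen, the negatives of their $2^j$ subset sums divide the line into $2^j+1$ intervals. Choosing $\xi_{j+1}$ in different intervals gives different patterns. So the number of patterns is at least
$$\prod_{j=0}^{m-1}(2^j+1)>2^{m(m-1)/2}.$$
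A program with $k$ inequalities has at most $2^k$ active sets, which proves the claim.

The last example shows that Theorem 4.2 cannot be obtained by simulating a ReLU network, that is, a circuit of affine maps and positive parts. In particular, the division stage (8) cannot be replaced by such operations.

*Example 5.4* Let the follower solve
$$\min_{y\ge0}\ \tfrac12\sum_{i=0}^{m-1}2^{-i}y_i^2+\tfrac12\Bigl(\sum_{i=0}^{m-1}y_i\Bigr)^2-\langle x,y\rangle .$$
Every index set $I$ is the support of the solution on a nonempty open set of points $x$. On that set,
$$\sum_iy_i=\frac{\sum_{i\in I}2^ix_i}{1+\sum_{i\in I}2^i}.$$
So every odd prime up to $2^m$ is the denominator of a slope.

The slopes of a ReLU network are polynomials in its weights with integer coefficients. If the weights are rational, each of these primes must divide the denominator of some weight. By Chebyshev's estimate, a rational network that computes the solution has encoding length $\Omega(2^m)$. On the other hand, $\kappa\le(m+1)2^m$, so Theorem 4.1 gives a linear lift with $O(m^3)$ variables and inequalities.

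## 6 Conclusion

For convex quadratic followers with rational data and affine upper-level constraints, the failure of the Abadie qualifications and of partial calmness can be removed in polynomial time by describing the follower differently. Inner semicontinuity of the solution map, which joint convexity guarantees, is exactly the condition under which a linear follower with the same leader variables exists. The lifts have large objective coefficients, and we make no claim about their numerical behaviour. Our size bounds involve the encoding length or the logarithm of a condition number. We do not know whether a bound polynomial in the dimensions alone is possible.
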